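# Exact Core Maintenance in Dynamic Planar Graphs in Sublinear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core maintenance problem asks for the core numbers of a graph whose edges are inserted and deleted in batches. On general sparse graphs, the Strong Exponential Time Hypothesis (SETH) rules out any polynomial improvement over recomputation. We show that planar graphs admit such an improvement. For an $n$-vertex graph that is planar after every batch, we give a deterministic algorithm that handles a batch of at most $s$ insertions and deletions in $O(n^{1-\varepsilon}s^{\varepsilon})$ amortized time, where $\varepsilon>0$ is a small absolute constant. It has a start-up cost of $O(n^{3/2})$ and returns the exact core number of a queried vertex in $O(n^{1/8})$ time. To our knowledge, this is the first truly sublinear bound for planar graphs, even for $s=1$. The main tool is a data structure for a planar region with $b$ boundary vertices on $O(1)$ faces. Apart from a one-time polynomial cost, it simulates an entire peeling process in $O(b^{7/4}\log b)$ time, whatever the size of the region.

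## I. Introduction

Core numbers are a standard measure of how cohesive the surroundings of a vertex are. They can be computed in linear time by *peeling*, which repeatedly removes vertices of low degree [1]. When the graph changes, one would like to obtain the new core numbers faster than by peeling again. This is the *core maintenance* problem.

Wang et al. [2] studied this problem for batches of updates. They split a batch into superior edge sets, each of which moves every core number by at most one, and process one set per iteration. This bounds the number of iterations, but one iteration may still traverse all vertices of a given core number. In a planar graph core numbers are at most 5, so this can be most of the graph.

In general graphs the cost is unavoidable. Couto and Fernandes [3] proved that, under SETH, no algorithm has update and query time $O(m^{1-\varepsilon})$ on graphs with $m$ edges. They also showed that their reduction cannot be planarized by a gadget, and left the planar case undecided. We show that their lower bound does not extend to planar graphs.

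As is usual for planar graphs, we cut the graph into pieces with short boundaries and preprocess each piece. The difficulty is that peeling is not a path problem. A vertex may be removed only through the joint effect of many boundary vertices, so a table indexed by pairs of boundary vertices does not describe a piece. Moreover, a piece with $b$ boundary vertices has about $b^2$ vertices, so only a subquadratic simulation is useful.

We describe the removed part of a piece by sets called *fronts*. A piece has only polynomially many fronts, so questions about a constant number of them can be tabulated. The main task is to detect which fronts interact without testing all pairs. To do so, the algorithm builds a small catalog of fronts from earlier executions. Peeling cannot cross a catalogued family of fronts, and planarity then bounds the number of contacts that must be examined.

Our contributions are as follows. All algorithms are deterministic and sequential.

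- We simulate online peeling in a planar piece with $b$ boundary vertices on $O(1)$ faces in $O(b^{7/4}\log b)$ time per execution, plus a one-time polynomial cost (Theorem 14).
- We maintain exact core numbers of a planar graph, with query access, in $O(n^{1-\varepsilon}s^{\varepsilon})$ amortized time per batch of at most $s$ updates (Theorem 16). The updates need not preserve an embedding. The constant $\varepsilon$ is very small.
- After a one-time polynomial cost, a planar graph that differs in $t$ edges from a fixed planar graph can be handled in $O(n^{8/9}t^{1/9}\log n)$ time (Theorem 17).

Section II reviews related work and Section III gives the definitions. Section IV proves the structural lemmas. Section V presents the algorithm for one piece, and Section VI the algorithm for the whole graph. Section VII concludes.

## II. Related Work

Exact core maintenance has been approached by local traversal [4], by maintaining a peeling order [5], and by splitting batches into superior edge sets [2] or matchings [6]. These methods have no sublinear guarantee when insertions and deletions are mixed. The 2-core can be maintained in polylogarithmic time [3], and so can a $(2+\delta)$-approximation of all core numbers [7]. Under SETH, a factor below 2 needs nearly linear time per update even when the degeneracy is bounded [8].

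Several of our ingredients have precedents. Divisions of planar graphs are due to Frederickson [9], and we use the version with few holes of Klein, Mozes and Sommer [10]. Subramanian [11] used preprocessed pieces for dynamic planar reachability. Describing a monotone planar computation by intervals goes back to Goldschlager [12]. Lemma 1 is the elementary reason why monotone signals cannot cross, in the spirit of [13] and [3]. Lemma 8 resembles the construction of planar supports for non-piercing regions [14].

## III. Problem Definitions

We use the word RAM model. The vertex set is fixed, and graphs are simple.

**Definition 1 (Core Number).** The *$k$-core* of $G$ is the largest vertex set that induces a subgraph of minimum degree at least $k$. The *core number* of $v$ is the largest $k$ for which $v$ is in the $k$-core.

**Definition 2 (Planar Core Maintenance).** A planar graph receives batches of edge insertions and deletions, and is planar after each batch. Between batches, a query asks for the core number of a vertex.

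Query access is necessary for a sublinear bound, because toggling one edge of a cycle changes every core number.

The next definitions isolate the problem inside one region. Throughout, $h$ is a constant, and $O(\cdot)$ may depend on it.

**Definition 3 (Piece).** A *piece* is a connected planar graph $P$ on a set $V$ of $r\ge2$ vertices, with the following data.

- A set $T\subseteq V$ of at most $b$ *terminals*, where $2\le b\le r$, is partitioned into at most $h$ cyclic sequences called *rings*. Consecutive terminals of a ring are adjacent.
- Let $P^+$ be obtained by adding, for each ring, a *center* adjacent to its terminals. Then $P^+$ has a plane embedding in which the edges around each center follow the order of the ring.
- Each ordered pair $(v,u)$ of adjacent vertices has a weight $w(v,u)\in\{0,1\}$. Each non-terminal $u$ has a *slack* $\sigma(u)\ge0$.

Write $w(S,u)$ for the sum of $w(v,u)$ over the neighbors $v\in S$ of $u$. Adjacency and connectivity always refer to all edges of $P$, regardless of weight. Two sets *touch* if they intersect or are joined by an edge. We write $N(S)$ for the vertices outside $S$ with a neighbor in $S$, and $\partial S$ for the vertices in $S$ with a neighbor outside $S$. An *arc* is a set of consecutive terminals of a ring, possibly empty or the whole ring.

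**Definition 4 (Closed and Generated Sets).** A set $S$ is *closed* if $w(S,u)\le\sigma(u)$ for every non-terminal $u\notin S$. A set $W$ is *generated by* $X\subseteq W$ if it can be ordered so that every $u\in W\setminus X$ is a non-terminal with $w(W_{<u},u)>\sigma(u)$, where $W_{<u}$ is the set of earlier vertices.

The smallest closed superset $\mathrm{cl}(X)$ of $X$ is the largest set generated by $X$. It is the set that peeling removes once $X$ is removed. It has the same terminals as $X$, and $\mathrm{cl}(\emptyset)=\emptyset$.

**Definition 5 (Run).** A *run* starts with $X=\emptyset$ and receives, online, calls $\mathrm{Kill}(x)$ that each add a new terminal $x$ to $X$. Each call must report the new value of $w(\mathrm{cl}(X),y)$ for every terminal $y\notin X$ whose value has changed.

## IV. Theoretical Basis

We first show that removed sets have short descriptions, and then bound the contacts between them.

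### A. Fronts

**Lemma 1.** *Let $W$ be generated by $X$ and let $S$ be closed. Every $u\in W\setminus(S\cup X)$ has an earlier neighbor in $W\setminus S$. Hence every component of $W\setminus S$ meets $X$.*

*Proof.* Otherwise $w(S,u)\ge w(W_{<u},u)>\sigma(u)$. ∎

**Lemma 2.** *(i) If $F$ and $V\setminus F$ are connected, then $F$ meets each ring in an arc. (ii) If connected sets $F,H$ do not touch and both meet the same two rings, then $P-(F\cup H)$ is disconnected.*

*Proof.* (i) Suppose $f,y,f',y'$ occur in this order on a ring, with $f,f'\in F$ and $y,y'\notin F$. An $f$–$f'$ path in $F$, closed through the center, separates $y$ from $y'$. This contradicts the connectivity of $V\setminus F$.

(ii) Take a cycle of $P^+$ through the first center, $F$, the second center and $H$. Its two edges at the first center split the first ring into two sides. Each side has a terminal outside $F\cup H$, because $F$ and $H$ do not touch. The cycle separates these two terminals. ∎

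**Definition 6 (Front).** A *front* is a nonempty closed set $F$ such that $F$ and $V\setminus F$ are connected, $V\setminus F$ contains a terminal, and
$$\partial F\subseteq \mathrm{cl}\big((F\cap T)\cup\{v\}\big)\quad\text{for some }v\in F.$$
It is *regular* if $\partial F\subseteq\mathrm{cl}(F\cap T)$. A regular front is *local* if it meets only one ring, and *spanning* otherwise. Two fronts are *linked* if they touch or both meet the same two rings.

A regular front contains a terminal, since $\partial F\ne\emptyset$. In the algorithm, $\partial F$ is really removed, whereas the interior of $F$ may hide vertices that survive.

**Lemma 3.** *(i) There are $r^{O(1)}$ fronts, and they can be listed in polynomial time. A regular front is determined by its terminals. (ii) If $H$ is a regular front, $F$ is a front and $H\cap T\subseteq F$, then $H\subseteq F$.*

*Proof.* (i) Let $Z=\mathrm{cl}((F\cap T)\cup\{v\})$. Then $\partial F\subseteq Z\subseteq F$, so $V\setminus F$ is the component of $P-Z$ containing $T\setminus F$. By Lemma 2, $F$ is therefore determined by $v$ and at most $h$ arcs. If $F$ is regular, $v$ is not needed.

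(ii) We have $\partial H\subseteq\mathrm{cl}(H\cap T)\subseteq F$. The connected set $V\setminus F$ misses $\partial H$ and contains a terminal outside $H$, so it misses $H$. ∎

**Lemma 4.** *Suppose that one of the following holds:*

1. *$F=\emptyset$ and $Y$ is a single terminal;*
2. *$F$ is a front and $Y$ is a regular front linked with $F$;*
3. *$F$ is a regular front and $Y=\{u\}$ with $u\in N(F)$.*

*Let $Z=\mathrm{cl}(F\cup Y)$. Then $\partial F\cup\partial Y\cup(Z\setminus(F\cup Y))$ is generated by $\partial F\cup\partial Y$ and contains $\partial Z$. At most $2h$ components of $P-Z$ contain a terminal. For each such component $K$, the set $F'=V\setminus K$ is a front with $\partial F'\subseteq\partial Z$.*

*Proof.* A vertex outside $F\cup Y$ has neighbors in $F\cup Y$ only in $\partial F\cup\partial Y$. This gives the first claim. The terminals outside $Z$ form at most $2h$ arcs, each of which is connected. This gives the second.

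Since $N(K)\subseteq Z$, the set $F'$ is closed and $\partial F'\subseteq\partial Z\subseteq\mathrm{cl}(\partial F\cup\partial Y)$. The last condition of Definition 6 follows. In case 2 we keep the vertex $v$ of $F$, and otherwise we use the vertex of $Y$.

It remains to show that $F'$ is connected. This holds if $Z$ is connected. The set $Z$ can be disconnected only in case 2, when $F$ and $Y$ do not touch. Then $Z=F\cup Y$, since the first vertex added to the union of these closed sets would be adjacent to both. By Lemma 2, $P-Z$ has a component other than $K$. This component is adjacent to both $F$ and $Y$, because $V\setminus F$ and $V\setminus Y$ are connected. So $F'$ is connected. ∎

### B. Contacts Between Fronts

**Lemma 5.** *For non-touching fronts $F,H$, one can compute in polynomial time a set of at most $2h$ common neighbors, called* junctions, *with the following property. A common neighbor is a junction if it is a terminal, or if it is adjacent to a regular front that touches neither $F$ nor $H$.*

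*Proof.* Let $A=N(F)\cap N(H)$. In $P^+-(F\cup H\cup A)$, take the at most $h$ components that contain a center. Let the junctions be the vertices of $A$ adjacent to one of them. Each component is adjacent to at most two vertices of $A$, or else $P^+$ has a $K_{3,3}$ minor. A terminal is adjacent to its center. A regular front touching neither $F$ nor $H$ avoids $A$ and has a terminal, so it lies in one of these components. ∎

**Definition 7 (Class).** A *class* $C$ is a family of pairwise non-touching local fronts, its *members*, whose union is closed. It comes with a set of *hubs* outside the members, which includes every vertex adjacent to two members. There are $O(b)$ hubs and $O(b)$ adjacent member–hub pairs. The *collar* of a member $M$ is $N(M)$ minus the hubs.

The collars in a class are disjoint. A collar vertex is adjacent to only one member of that class.

**Lemma 6.** *Consider pairwise non-touching regular fronts with a closed union. From any $f$ of them that are local, one can compute a class with at least $f/6$ members in polynomial time.*

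*Proof.* Every subfamily has a closed union, since a vertex of an omitted front has no neighbor in it. Let the hubs be the vertices adjacent to at least three of the $f$ fronts. If there are $a$ hubs and $e$ adjacent front–hub pairs, planarity gives $3a\le e\le2(a+f)$. Thus $a\le2f$ and $e\le 6f$, and $f\le b$.

Join two of the $f$ fronts if they have a common neighbor that is not a hub. The resulting graph is a minor of $P$. Greedy coloring gives an independent set of size at least $f/6$, which we take as the members. ∎

Fix a *catalog* of $q$ classes, no two of which share a member. It defines four kinds of *items*, each with a *target* set.

| Item | Target |
|---|---|
| contact item of a member $M$ | $M\cup N(M)$ |
| collar item of a member $M$ | vertices outside $M$ with a neighbor in the collar of $M$ |
| hub item $(C,u)$, for a hub $u$ of $C$ | $N(u)$ |
| terminal item $y\in T$ | $N(y)$ |

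**Definition 8 (Lists).** Let $F$ be a front, and let $\mathcal B$ be a family of $O(1)$ fronts contained in $F$, called *bases*. Let $U$ be the set of vertices outside $F$ with a neighbor in $F\setminus\bigcup\mathcal B$.

The *contact list* of $(F,\mathcal B)$ holds the contact items of the members that have no terminal in $F$, touch $F$, and touch no base. The *count list* holds:

- the terminal items $y\in U$;
- the collar items of members that do not touch $F$ and whose collar meets $U$;
- the hub items $(C,u)$ with $u\in U$ adjacent to a member of $C$ that does not touch $F$.

A listed item is *fresh* if its target meets no base.

Every item on a contact list is fresh. The target of every listed item meets $\partial F$. For contact items this holds because the member is connected and not contained in $F$.

**Lemma 7.** *If $F$ is regular, its count list has $O(q+1)$ items that are not fresh.*

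*Proof.* Fix a base $B$ and a component $J$ of $F\setminus B$. Since $V\setminus B$ is connected, $J$ has a vertex in $\partial F\subseteq\mathrm{cl}(F\cap T)$. Lemma 1 with $S=B$ shows that $J$ contains a terminal. The terminals of $F\setminus B$ form at most $2h$ arcs, so there are at most $2h$ choices of $J$.

Represent a collar item by the member together with its collar, and a hub or terminal item by its vertex. For a listed item this set is connected and disjoint from $F$. If the target meets $B$, the set is adjacent to $B$ and to some $J$.

Fix $B$, $J$ and a ring. Three such terminal items on this ring would form a $K_{3,3}$ minor with $B$, $J$ and the center. So would three such collar items of one class. For hub items of one class, replace the center by its union with all members of the class on this ring that do not touch $F$. The same argument allows at most two such hubs adjacent to this union. Summing over the choices proves the lemma. ∎

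Let $W$ be generated by a set of terminals, and add its vertices one at a time in a generating order. A *cluster* is a component of the current set. A vertex $z$ is an *anchor* of an item if $z$ is in its target and, when $z$ is added, its cluster has no other vertex of the target. Every cluster that meets a target contains an anchor of that item, namely its earliest vertex in the target.

**Lemma 8.** *The number of pairs of an item and one of its anchors is $O((q+1)b)$.*

*Proof.* For a closed set $S$, partition $W\setminus S$ into at most $b$ *parts*. Each terminal starts a part. Each other vertex joins the part of an earlier neighbor outside $S$, which exists by Lemma 1. A part is connected at all times, so it contains at most one anchor of each item.

Fix a class and let $S$ be the union of its members. Contracting the parts and members and deleting everything else gives a simple planar graph $\Gamma$ with $O(b)$ vertices.

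*Contact items.* An anchor inside $M$ is a terminal, since a non-terminal would have an earlier neighbor in the target. An anchor in $N(M)$ lies in a part and corresponds to an edge of $\Gamma$. This gives $O(b)$ anchors.

*Collar items.* Their targets miss $S$. So it suffices to count pairs $(\pi,M)$ in which the part $\pi$ has a vertex adjacent to some $u$ in the collar of $M$.

- If $u\in\pi$, the pair is an edge of $\Gamma$.
- If $u$ is in no part, contract all such collar vertices into their members. The pairs become edges of a planar graph on $O(b)$ vertices.
- If $u$ is in another part $\pi'$, fix $\pi'$. Contract its collar vertices into their members and delete the rest of it. The pairs become edges of a planar bipartite graph on the $\Gamma$-neighbors of $\pi'$, so there are at most $2\deg_\Gamma(\pi')$ of them.

The total is $O(b)$.

*Hub and terminal items.* Take $S=\emptyset$, so that $\Gamma$ has only parts. Let $A$ be the hubs of one class, or $A=T$. Count pairs $(\pi,u)$ with $u\in A$ and a neighbor of $u$ in $\pi$, using the same three cases and keeping $u$ as a vertex. The first case gives at most $|A|$ pairs and the second $O(b)$. The third gives at most $2(\deg_\Gamma(\pi')+|A\cap\pi'|)$ for each $\pi'$. The total is again $O(b)$. ∎

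## V. Peeling Inside a Piece

Set $\ell=\lceil b^{1/4}\rceil$ and $\theta=h^2+2\lceil b/\ell\rceil$. The catalog starts empty and is kept from one run to the next. Its members will have at most $\ell$ terminals each. A regular front that is not a member is *loose*. In particular, spanning fronts are loose.

**Cells.** The state of a run is a collection of *cells*. A cell is a family of fronts, and its *region* $R$ is the set of vertices in none of them. The *load* of $u\in R$ is $w(V\setminus R,u)$. A non-terminal of $R$ is *overloaded* if its load exceeds its slack. A run starts with one cell that has no fronts.

Between calls, every cell is *settled*: its fronts are regular and pairwise unlinked, and their union is closed. A settled cell has at most $h^2$ spanning fronts.

During $\mathrm{Kill}(x)$, the cell whose region contains $x$, called the *root*, is replaced by *open* cells. An open cell consists of an *active* front $F$ and its *old* fronts, which are the root fronts not contained in $F$. Open cells are created by Algorithm 1.

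> **Algorithm 1: Grow$(F,Y)$**
>
> 1. Let $Z=\mathrm{cl}(F\cup Y)$.
> 2. Replace the cell of $F$ by its *children*: one open cell with active front $V\setminus K$ for each component $K$ of $P-Z$ that contains a terminal.

> **Algorithm 2: Kill$(x)$**
>
> Set $L_1=L_2=\emptyset$ and apply Grow$(\emptyset,\{x\})$ to the root. Then repeatedly apply the first applicable rule. Here $F$ is the active front of the open cell concerned.
>
> 1. If an open cell has a loose old front $H$ linked with $F$, call Grow$(F,H)$.
> 2. If some $M\in L_1$ is an old front of an open cell, call Grow$(F,M)$.
> 3. If an open cell has not had a *contact scan*, perform it.
> 4. If an open cell has not had a *count scan*, perform it.
> 5. If $(H,u)\in L_2$ and $H$ is an old front of an open cell, call Grow$(F,\{u\})$.
>
> Entries of $L_1,L_2$ are discarded when their front is no longer old. When no rule applies, declare all open cells settled.

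**Bases.** A scan of either kind reads the corresponding list of Definition 8, with the following bases:

- the active front $F^-$ of the nearest ancestor cell in this call that had a scan of the same kind, if there is one;
- all spanning root fronts contained in $F$;
- at most one further loose root front contained in $F$, chosen to make the list shortest.

**Contact scan.** Add to $L_1$ every listed member that is a root front.

**Count scan.** For every hub item $(C,u)$ we maintain a *counter*. It is the sum of $w(M,u)$ over the members $M$ of $C$ currently stored as a front of a settled cell or as an old front of an open cell.

Let $\mathcal H$ consist of the cell's loose old fronts and its old fronts whose collar item is listed. The scan fills buckets indexed by vertices.

1. For each $H\in\mathcal H$ and each junction $u\in U$ of $F,H$, add $w(H,u)$ to bucket $u$, unless $H$ belongs to a class that has $u$ as a hub.
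2. For each listed hub item $(C,u)$, add its counter to bucket $u$. Make sure that each listed terminal has a bucket. Then add $w(F,u)$ to every bucket $u$.
3. Report the total of every terminal bucket.
4. If the bucket of a non-terminal $u$ exceeds $\sigma(u)$ for the first time in the run, add $(H,u)$ to $L_2$ for every old front $H$ adjacent to $u$.
5. For each $H\in\mathcal H$, if some non-terminal $u\notin F\cup H$ has $w(F\cup H,u)>\sigma(u)$, add one such pair $(H,u)$ to $L_2$.

If a terminal is reported more than once in a call, the last report counts.

**Extending the catalog.** Suppose a newly settled cell has more than $\theta$ loose fronts. At most $h^2$ are spanning, and at most $b/\ell$ have more than $\ell$ terminals. Apply Lemma 6 to $\lceil b/\ell\rceil$ of the others and add the resulting class to the catalog. Then rebuild the tables below and replay the run from its start.

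By Lemma 3, at most $b\ell$ local fronts have at most $\ell$ terminals. Each class uses at least $b/(6\ell)$ new ones. So, over all runs,
$$q\le6\ell^2. \tag{1}$$

**Data structures.** Fronts are represented by identifiers. We tabulate everything above that depends only on the catalog and on $O(1)$ fronts and vertices. This includes children, containment, links, junctions, weights, membership in $U$, the vertex in step 5, and both lists with their lengths. By Lemma 3 this takes $r^{O(1)}$ time.

Number the terminals ring by ring. A settled cell keeps a list of its loose fronts. It also keeps a balanced search tree, with parent pointers, on the terminals of its region and on its local fronts, each keyed by one of its terminals. During a call, another search tree holds the arcs of $T\setminus F$ for all active fronts $F$. At the end of the call, the root's tree is divided along these arcs, with $O(1)$ splits and joins per new cell.

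**Performance Analysis.** We analyze a run during which the catalog is fixed, so every root has at most $\theta$ loose fronts. The analysis uses a set $W$, initially empty. Each call Grow$(F,Y)$ adds to $W$ the vertex of $Y$, if $Y$ is $\{x\}$ or comes from rule 5. It then adds $Z\setminus(F\cup Y)$ in peeling order.

Call Grow *legal* in three cases: it is the first call of Kill; $Y$ is an old front linked with $F$; or $F$ is linked with no old front and $Y$ is an overloaded vertex of the region. Lemmas 9 and 10 form one induction over the steps of the run.

**Lemma 9.** *Legal calls preserve the following properties.*

*(a) $W$ is generated by $X$, misses every region, and contains $\partial H$ for every front $H$ of every cell. Hence the load of a region vertex $u$ is $w(W,u)$.*

*(b) Every terminal outside $X$ lies in a region. The region of one cell lies inside a single front of any other cell. The complements of the active fronts are disjoint.*

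*(c) Every active front is a front, and is regular if it touches no old front.*

*(d) The terminals of a root front on one ring are all inside or all outside each active front. A local root front is an old front of exactly one open cell until it is passed to Grow.*

*Proof.* An overloaded vertex is adjacent to $F$, because the root fronts have a closed union. So Lemma 4 applies to every legal call. It shows that the new active sets are fronts, that their boundaries lie in $W$, and that $W$ stays generated by $X$.

The added vertices lie in $Z\setminus F$. So they miss the regions of the children, and also those of the other open cells, which lie in $F$. The union of the fronts of any other cell is closed and contains $X$, so it contains $W$. This proves (a).

Regions only shrink, and the complements of the children's active fronts are disjoint subsets of $V\setminus F$ that cover $T\setminus Z$. Every root front lies inside a single front of each open cell. These facts give (b).

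If $F$ touches no old front, then $N(F)$ lies in the region and misses $W$. So $W\cap F$ is generated by $X\cap F$, which proves (c).

Finally, $Z\cap T=(F\cup Y)\cap T$, and an arc disjoint from $Z$ lies in one component of $P-Z$. With Lemma 3(ii), this proves (d). ∎

**Lemma 10.** *All calls of Grow are legal. When Kill ends, every cell is settled and the reported values are correct.*

*Proof.* After a contact scan, every old front that is a member and touches $F$ is in $L_1$. Indeed, it has no terminal in $F$ and touches no other root front. So either it is listed, or it touches $F^-$ and was found earlier. Hence rule 2 is legal. Moreover, when rules 1–3 do not apply, no cell has two linked fronts.

Now consider a count scan. Here $U$ lies in the region. A member stored in another cell cannot be adjacent to a hub $u\in U$ of its class, since by Lemma 9(b) it would touch another front of that cell. So the counters at $u$ include only old fronts of this cell.

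Let $H$ be an old front adjacent to $u\in U$. If $u$ is a hub of the class of $H$, that hub item is listed and its counter includes $H$. Otherwise $H\in\mathcal H$. No front is counted twice. By Lemma 5, bucket $u$ equals the load of $u$ whenever $u$ is a terminal or is adjacent to at least two old fronts. If an overloaded $u\in U$ is adjacent to just one old front $H$, then its bucket is exact or step 5 adds a pair for $H$.

A region vertex outside $U$ has the same load as at the previous count scan on its branch, or as in the root if there was none. By induction, two facts hold after the scan:

- the load of each terminal in the region is up to date;
- for every old front $H$ adjacent to an overloaded vertex, some pair $(H,\cdot)$ has been added to $L_2$.

In any pair $(H,u)\in L_2$, the vertex $u$ is a non-terminal in $N(H)$ with $w(W,u)>\sigma(u)$. When rule 5 uses the pair, $H$ touches no other front of its cell. So $u$ is in the region and the call is legal. Afterwards $H$ touches the new active fronts, and rules 1–3 absorb it.

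Since $F$ is closed, every overloaded vertex is adjacent to an old front. So none is left when no rule applies, and the cells are settled. Each region then misses $\mathrm{cl}(X)$, and all its outside neighbors lie in $W\subseteq\mathrm{cl}(X)$. Therefore the load of a terminal $y\notin X$ equals $w(\mathrm{cl}(X),y)$. ∎

**Lemma 11.** *A run makes $O(b)$ calls of Grow and $O(b)$ scans.*

*Proof.* Each call by rule 1 or 2 moves a whole arc of a root front out of the complement of an active front. By Lemma 9(b), this happens at most once per arc. That root front is stored in none of the new settled cells. Each call by rule 5 is followed by such a call. Each Grow has at most $2h$ children, and each child is scanned at most twice. Every new settled cell introduces one new front, so it suffices to show that $O(b)$ settled cells are created.

Regions are disjoint, so at most $b$ of them contain a terminal at any time. Each Kill destroys one settled cell. Hence $O(b)$ settled cells with a terminal in their region are created.

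If a new settled cell has no terminal in its region, each ring lies inside one of its fronts. So some whole ring lies outside its last active front. By Lemma 9(b), there are at most $h$ such cells per Kill. ∎

**Lemma 12.** *During $\mathrm{Kill}(x)$, every vertex on the boundary of an active front lies in the cluster of $x$ or in a spanning root front. The boundary of each local front of a settled cell lies in one cluster.*

*Proof.* We use induction. Let $R_0$ be the region of the root. By Lemma 1 with $S=V\setminus R_0$, all of $W\cap R_0$ is in the cluster of $x$. It remains to consider vertices of the sets $\partial Y$ and $Z\setminus(F\cup Y)$ that lie in a local root front.

Suppose $Y$ is a local old front. It touches $F$ and is not contained in $F$, so some $v\in\partial F$ lies in $Y\cup N(Y)\subseteq Y\cup R_0$. By induction, $v$ is in the cluster of $x$. Since $x\notin Y$ and $\partial Y\subseteq W$, this cluster meets $\partial Y$. It therefore contains $\partial Y$.

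Suppose a vertex of $Z\setminus(F\cup Y)$ lies in a local root front $H$. It has a neighbor in $\partial F\cup\partial Y$ or earlier in $Z\setminus(F\cup Y)$. That neighbor lies in $H\cup R_0$, so it is in the cluster of $x$.

Finally, an active front that settles as a local front touches no spanning root front. Its boundary thus lies in the cluster of $x$. ∎

**Lemma 13.** *The lists read in a run have total length $O((q+1)b\ell)$.*

*Proof.* Fix a call $\mathrm{Kill}(x)$. Among the earlier clusters that join the cluster of $x$ in this call, let $Q^*$ have the most terminals, if there is any. It lies in one root front $H^*$.

The algorithm chooses the shortest list, so we may analyze a particular choice. Take $H^*$ as the optional base whenever it is loose and contained in $F$, and take none otherwise. By Lemmas 7 and 11, the items that are not fresh contribute $O((q+1)b)$ in the whole run.

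An item is listed as fresh at most once in this call. Its vertex, or the terminals of its member, lie outside the active front. So the cells that list it lie on one branch. After the first listing, its target meets $F^-$.

The target of a fresh item meets $\partial F$. Every spanning root front touching $F$ is a base, because rule 1 does not apply. By Lemma 12, the target therefore meets the cluster of $x$, and this cluster contains an anchor $z$ of the item. Charge the listing to the pair of the item and $z$.

Suppose $z\in Q^*$. The cluster of $x$ misses the region, so it lies in the union of $F$ and the old fronts touching $F$. Hence $H^*$ touches $F$. If $H^*$ were loose, it would be contained in $F$ and be a base. This is impossible, since it contains $z$ and the item is fresh. So $H^*$ is a member, and $Q^*$ has at most $\ell$ terminals.

Thus, whenever a pair with anchor $z$ is charged, one of the following happens in that call:

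- $z$ joins $W$;
- the number of terminals in the cluster of $z$ at least doubles;
- that number is at most $\ell$ and increases.

Each pair is therefore charged $O(\ell+\log b)=O(\ell)$ times. Lemma 8 completes the proof. ∎

**Theorem 14.** *For every $h$ there is a constant $c$ such that any $\rho$ runs on a piece with $r$ vertices, $O(r)$ edges, at most $b$ terminals and at most $h$ rings can be executed deterministically in total time*
$$O\big(r^c+\rho\,b^{7/4}\log b\big).$$

*Proof.* By (1), all table constructions and abandoned runs together take $r^{O(1)}$ time. Consider a run that is completed without extending the catalog.

Apart from reading lists and handling hubs, each created cell costs $O(\theta\log b)$. Each list entry costs $O(\log b)$. Step 4 inspects the members adjacent to a hub at most once per run, for a total of $O(qb\log b)$.

A member becomes stored only in a call $\mathrm{Kill}(x)$ with $x$ among its terminals, hence at most $\ell$ times. Maintaining and resetting the counters thus takes $O(qb\ell)$ time.

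By Lemmas 11 and 13 and by (1), the run costs
$$O\big((b\theta+(q+1)b\ell)\log b\big)=O\big((b^2/\ell+b\ell^3)\log b\big)=O(b^{7/4}\log b).\qquad∎$$

## VI. Incremental and Decremental Core Maintenance

One procedure handles both insertions and deletions. It uses the following known result.

**Lemma 15** (Klein, Mozes and Sommer [10]). *There is a constant $h$ with the following property. Given a triangulated plane graph on $n$ vertices and $r\le n$ larger than a fixed constant, one can cover its edges by $O(n/r)$ connected subgraphs in $O(n)$ time. Each subgraph has $O(r)$ vertices. It shares $O(\sqrt r)$ vertices with the others, and these lie on at most $h$ of its faces.*

**Preprocessing.** Given a planar graph $G_0$ and $r$, triangulate $G_0$ with extra edges and apply Lemma 15. Give each edge of $G_0$ weight 1, in both directions, in exactly one subgraph that contains it. All other weights are 0.

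The terminals of a subgraph are its shared vertices. Assign each terminal to one of its occurrences on the $h$ faces. Join consecutive terminals assigned to a face by an edge of weight 0, unless they are already adjacent. This produces the rings.

For each $k\le5$, make a copy of every subgraph. In it, repeatedly take a non-terminal of weighted degree below $k$, mark it *doomed*, and set its edge weights to 0. Doomed vertices get slack 0. Every other non-terminal gets its remaining weighted degree minus $k$ as slack.

The result is a piece with $b=O(\sqrt r)$. When a set $X$ of terminals is removed, peeling its non-terminals removes exactly the doomed vertices and those of $\mathrm{cl}(X)$.

**Evaluation.** Suppose $G$ arises from $G_0$ by $t$ updates. A piece is *dirty* if an updated edge has weight 1 in the original subgraph or has an endpoint among its non-terminals. Otherwise it is *clean*. There are $O(t)$ dirty pieces.

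All terminals and all vertices of dirty pieces are *explicit*. An edge of $G$ is *explicit* if it was not assigned to a clean piece. Both its endpoints are then explicit.

> **Algorithm 3: Evaluate$(G)$**
>
> For each $k=1,\dots,5$:
>
> 1. Start a run in every clean piece. Give each explicit vertex its explicit degree plus its remaining weighted degrees in the clean pieces.
> 2. While some explicit vertex $x$ has degree below $k$, remove it and update its neighbors along explicit edges. Call $\mathrm{Kill}(x)$ in each clean piece containing $x$, and update the degrees of the reported terminals.

Every removal, explicit or inside a piece, is a valid peeling step. At the end, every surviving vertex has at least $k$ surviving neighbors. So the survivors form the $k$-core of $G$.

A query for an explicit vertex is a lookup. For any other vertex, we peel its piece directly from the removed terminals in $O(r)$ time.

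**Performance Analysis.** The explicit graph can be built and peeled in $O(n/\sqrt r+tr)$ time. By Theorem 14, one evaluation costs
$$O\big(tr+n\,r^{-1/8}\log r\big). \tag{2}$$
In addition, there is a cost of $O(nr^{c-1})$, shared by all evaluations that use the same division. We may assume $c\ge4$.

**Theorem 16.** *There is an absolute constant $\varepsilon>0$ with the following property. Given $1\le s\le n$, consider an $n$-vertex planar graph that receives batches of at most $s$ edge insertions and deletions and is planar after each batch. A deterministic algorithm processes any $\rho$ batches online in total time*
$$O\big(n^{3/2}+\rho\,n^{1-\varepsilon}s^{\varepsilon}\big).$$
*After each batch, it returns the exact core number of any queried vertex in $O(n^{1/8})$ worst-case time.*

*Proof.* Let $\nu=n/s$ and $r=\Theta(\nu^{1/(2c)})$. Divide the batches into phases of length $\lceil\nu^{3/4}\rceil$. At the start of a phase, preprocess the current graph. Run Algorithm 3 after every batch.

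The shared cost of a phase is $O(n\nu^{1/2})$. This is $O(n^{3/2})$ for the first phase. The cost of each later phase is charged to the preceding one, at $O(n\nu^{-1/4})$ per batch.

Within a phase $t=O(s\nu^{3/4})$, so $tr=O(n\nu^{-1/8})$. The other term of (2) is $O(n\nu^{-1/(17c)})$. So we can take $\varepsilon=1/(17c)$. Queries take $O(r)=O(n^{1/8})$ time. ∎

The exponent is small because the tables must be rebuilt in every phase. Without rebuilding we get an explicit bound.

**Theorem 17.** *Let $G_0$ be an $n$-vertex planar graph. Let planar graphs $G_1,G_2,\dots$ arrive online, where $G_i$ is given by the $t_i\ge1$ edges in which it differs from $G_0$. They can be processed deterministically in total time*
$$n^{O(1)}+O\Big(\sum_i n^{8/9}t_i^{1/9}\log n\Big).$$
*After $G_i$ is processed, any of its core numbers can be queried in $O((n/t_i)^{8/9})$ time.*

*Proof.* Preprocess $G_0$ for every admissible power of two $r$. Since $t_i=O(n)$, we can evaluate $G_i$ with $r=\Theta((n/t_i)^{8/9})$. The bound follows from (2). ∎

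## VII. Conclusion

We have shown that exact core numbers of planar graphs can be maintained, with query access, in truly sublinear amortized time under insertions and deletions. Under SETH, this separates planar graphs from general sparse graphs.

The result is theoretical: the tables are large, and we report no experiments. We do not know whether smaller tables can give an update time such as $n^{3/4}$, or whether the bound can be made worst-case. It also remains open whether every proper minor-closed class admits sublinear core maintenance.
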